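\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\Pol}{\operatorname{Polar}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Sp}{\mathbb{S}^2}

\begin{document}
\title{A short analysis of the Directional Discrepancy algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cap discrepancy measures how evenly $t$ points are spread over the unit sphere. The Directional Discrepancy algorithm of Bakhshizadeh, Kamalinejad and Latifi tests an upper bound for it by covering the directions with balls. Their main theorem says that the cover is completed in time $O(t/r_{\min}^2)$, where $r_{\min}$ measures the spacing of the projections of the points. We give a short proof, in which one triangle inequality replaces the spherical trigonometry. We also replace their point-counting lemma by the observation that the directed discrepancy is $\frac12$-Lipschitz in the direction. This repairs an off-by-one error and gives the run time $O(t/\epsilon^2)$ for accuracy $\epsilon$, with no assumption on the points. Finally, we extend their estimate for Polar Coordinates from one direction to all directions.
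\end{abstract}

\section{Introduction}

\subsection{Uniform distribution on the Sphere}
Evenly spread finite subsets of the sphere are used as integration nodes and as sampling patterns. Many constructions are known \cite{ABD,Etayo,KS}. To compare them one needs a measure of uniformity, and an affordable way to evaluate it. This paper is about the evaluation of one such measure.

\subsection{Discrepancy}
Throughout, $P\subset\Sp$ is a set of $t\ge2$ points, $\sigma$ is the surface measure normalized by $\sigma(\Sp)=1$, and distances are Euclidean.

\begin{defn}
A \emph{cap} with direction $v\in\Sp$ is a set $C(v,a)=\{x\in\Sp:\langle x,v\rangle\ge a\}$. The \emph{directed discrepancy} and the \emph{cap discrepancy} of $P$ are
\[
\Dis_v=\sup_{a\in\mathbb R}\left|\frac{|P\cap C(v,a)|}{t}-\sigma(C(v,a))\right|,
\qquad \Dis(P)=\sup_{v\in\Sp}\Dis_v .
\]
\end{defn}

Given a number $d$ and a region $D\subset\Sp$, the task is to check that $\Dis_v<d$ for all $v\in D$.

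\subsection{Related works}
The directed discrepancy, the algorithm and Theorem~\ref{thm:main} are due to Bakhshizadeh, Kamalinejad and Latifi \cite{BKL}. We know of no other proof of that theorem. Heitsch and Henrion gave an exact enumerative formula for the cap discrepancy \cite{HH1}. They also proved that, as a function of the point set, it is Lipschitz near generic sets \cite{HH2}. This is the closest earlier result we know to Lemma~\ref{lem:lip}. Matheny and Phillips \cite{MP} approximate the related halfspace discrepancy of two-colored sets by other methods; our aim is a simple proof, not the best run time.

Several of our tools are classical. Formula~\eqref{eq:formula} is Niederreiter's formula for the one-dimensional discrepancy \cite[Ch.~2]{KN}. Its evaluation without sorting is due to Gonzalez, Sahni and Franta \cite{GSF}. Bounding a Lipschitz function by means of balls whose radii are proportional to the slack is Evtushenko's covering method \cite{Ev}.

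\subsection{Summary of our contribution}
The analysis in \cite{BKL} has two parts. The first justifies the radius of each ball by counting the points that enter or leave a cap when it is tilted. The second bounds the number of balls by locating the intersection of two circles on the sphere and estimating its latitude through a chain of trigonometric inequalities.

Here the first part becomes the two-sentence proof of Lemma~\ref{lem:lip}, and the second becomes the inequality $1/\sqrt2+1/4<1$. The only other ingredient is Lemma~\ref{lem:gap}, which shows that balls of unequal radii leave no gaps. The proof in \cite{BKL} examines equal radii only, and for those that lemma is immediate. We use no result of \cite{BKL}.

Theorem~\ref{thm:main} keeps the original hypotheses, radius and step rules. Theorem~\ref{thm:lip} shows that with the radius supplied by Lemma~\ref{lem:lip}, the same proof needs no spacing hypothesis.

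\subsection{Organization of the paper}
Section~\ref{sec:alg} describes the algorithm and proves the main theorem. Section~\ref{sec:app} treats Polar Coordinates, and Section~\ref{sec:end} concludes.

\section{Directional Discrepancy Algorithm}\label{sec:alg}

We first express the directed discrepancy through sorted projections. We then specify the algorithm and bound its run time.

\subsection{Background}
Let $s_1(v)\le\dots\le s_t(v)$ be the numbers $\langle p,v\rangle$, $p\in P$. For $|a|\le1$ the complement of $C(v,a)$ has measure $(1+a)/2$, by Archimedes' theorem. Its share of $P$ is a step function of $a$ that rises from $(i-1)/t$ to $i/t$ at $s_i(v)$. The difference of the two is extremal on one side of a jump, so
\begin{equation}\label{eq:formula}
\Dis_v=\frac1{2t}+\max_{1\le i\le t}\left|\frac{1+s_i(v)}2-\frac{2i-1}{2t}\right| .
\end{equation}

\begin{lem}\label{lem:lip}
For all $u,v\in\Sp$ we have $|\Dis_u-\Dis_v|\le\frac12|u-v|$.
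\end{lem}

\begin{proof}
When $v$ is replaced by $u$, each projection moves by at most $|u-v|$, and hence so does the $i$-th smallest one. Now apply \eqref{eq:formula}.
\end{proof}

Let $\Dis_v<d$. The \emph{confidence radius} of \cite{BKL} is
\begin{equation}\label{eq:r}
r(v)=\min_{1\le i\le t-k}\bigl(s_{i+k}(v)-s_i(v)\bigr),
\qquad k=\lfloor t(d-\Dis_v)\rfloor+1,
\end{equation}
where we cap $k$ at $t-1$ so that the minimum exists. We also consider
\[
R(v)=2(d-\Dis_v).
\]
By Lemma~\ref{lem:lip}, $\Dis_u<d$ whenever $|u-v|<R(v)$.

\subsection{The Algorithm}
Write $\Pol(\theta,\phi)=(\cos\phi\cos\theta,\cos\phi\sin\theta,\sin\phi)$. A circle of constant latitude $\phi$ is called an \emph{orbit}. As in \cite{BKL}, a region is a rectangle in these coordinates:
\[
D=\{\Pol(\theta,\phi):\theta_{\min}\le\theta\le\theta_{\max},\ \phi_{\min}\le\phi\le\phi_{\max}\},
\qquad \theta_{\max}-\theta_{\min}\le2\pi .
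\]
The quantities $\Dis_v$, $r(v)$ and $R(v)$ are unchanged under $v\mapsto-v$. The southern part of $D$ can therefore be treated separately through its antipodal image, and we assume $\phi_{\min}\ge0$.

The algorithm uses a radius rule $\rad$, which in \cite{BKL} is $r$. It proceeds as follows.
\begin{enumerate}
\item Set $\phi=\phi_{\max}$.
\item Starting from $\theta=\theta_{\min}$, place the open ball of radius $\rad(v)$ at $v=\Pol(\theta,\phi)$, and replace $\theta$ by $\min\{\theta+d_\theta(\rad(v)),\theta_{\max}\}$. Repeat until a ball has been placed at $\theta_{\max}$.
\item Let $\psi\le\phi$ be a latitude down to which $D$ is now covered. If $\psi\le\phi_{\min}$, report that the cover is complete.
\item Choose the next latitude $\phi\in[\phi_{\min},\psi]$ and return to step 2.
\end{enumerate}
If a direction with $\Dis_v\ge d$ is met, the algorithm stops and reports it.\footnote{In \cite{BKL} it may already stop when $\Dis_v\ge d-1/t$. Under the hypotheses of Theorem~\ref{thm:main} this cannot happen for $h\ge2$. For $h=1$ the theorem can only hold without that earlier exit.} In step 3 one may take $\psi=\phi$, as we shall see. A lower value, read off from the balls just placed, only helps.

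\subsection{Choice of the parameters}
We use the step rules of \cite{BKL}, with the boundary cases spelled out.

\begin{enumerate}
\item \emph{The threshold $\rho$.} This is a number in $(0,2]$ that bounds the radii on $D$ from below. As in the proof in \cite{BKL}, Theorem~\ref{thm:main} takes $\rho=r_{\min}$. Remark~\ref{rem:rho} shows that it need not be known in advance.

\item \emph{The step $d_\theta$.} Put $d_\theta(s)=2\arcsin\frac{s}{2\cos\phi}$ if $s<2\cos\phi$, and $d_\theta(s)=\pi$ otherwise. The chord of this step has length at most $s$, with equality if $d_\theta(s)<\pi$. Also $d_\theta(s)\ge\rho$ whenever $s\ge\rho$.

\item \emph{The next latitude.} Call $\phi\le\psi$ \emph{admissible} if two consecutive balls of radius $\rho$ on the orbit $\phi$ overlap all the way up to latitude $\psi$, that is, if
\begin{equation}\label{eq:adm}
\bigl|\Pol(d_\theta(\rho)/2,\phi')-\Pol(0,\phi)\bigr|<\rho
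\qquad\text{for all }\phi'\in[\phi,\psi].
\end{equation}
The squared distance is a sinusoid in $\phi'$, so this is a constant-time test. If $\phi_{\min}$ is admissible, it is chosen. Otherwise we bisect $[\phi_{\min},\psi]$, keeping an inadmissible lower end and an admissible upper end. We choose the upper end once the two are within $\rho/8$.
\end{enumerate}

The next lemma says that test \eqref{eq:adm} remains sufficient when some balls are larger, and hence farther apart.

\begin{lem}\label{lem:gap}
If $\phi$ is admissible and the balls placed on its orbit have radii at least $\rho$, then they cover every $u\in D$ with latitude in $[\phi,\psi]$.
\end{lem}

\begin{proof}
Let $xy$ be the arc of the orbit that has angle $d_\theta(\rho)$ and is centered at the longitude of $u$. By \eqref{eq:adm}, all its points are at distance less than $\rho$ from $u$. So we are done if it contains the center of a ball.

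Otherwise there are consecutive centers $v,v'$ such that $v,x,y,v'$ lie strictly in this order on a half of the orbit. Then $d_\theta(\rho)<\pi$, so $|x-u|<\rho=|x-y|$. Let $y^*$ be the point of the orbit opposite to $y$. Since $\phi\ge0$, the part of the sphere above the orbit lies in the solid ball with diameter $yy^*$, so $|y^*-u|<|y^*-y|$.

The points of the orbit closer to $u$ than to $y$ form an arc. This arc contains $y^*$ and $x$ but not $y$, so it contains $v$. Hence $|v-u|<|v-y|\le|v-v'|\le\rad(v)$.
\end{proof}

\subsection{Time complexity}
Arithmetic, rounding and elementary functions have unit cost. By \eqref{eq:formula} and \eqref{eq:r}, computing $r(v)$ takes one sort and $O(t)$ further operations. Following \cite{BKL}, we charge $O(t)$ for this. That charge presumes linear-time sorting, such as radix sort on fixed-precision numbers; a comparison sort adds a factor $\log t$. Theorem~\ref{thm:lip} will not need this convention.

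\begin{thm}[{\cite[Theorem 1]{BKL}}]\label{thm:main}
Let $d_{\max}=\max_{v\in D}\Dis_v$. Suppose that an integer $1\le h<t$ satisfies
\[
d>d_{\max}+\frac{h-1}{t}
\qquad\text{and}\qquad
r_{\min}:=\min_{v\in D,\ 1\le i\le t-h}\bigl(s_{i+h}(v)-s_i(v)\bigr)>0 .
\]
Then the algorithm with radius $r$ covers $D$ in time $O(t/r_{\min}^2)$.
\end{thm}

\begin{proof}
For $v\in D$ the first hypothesis gives $k\ge h$ in \eqref{eq:r}. So all radii are at least $\rho=r_{\min}$.

Every latitude $\phi$ with $0\le\psi-\phi\le\rho/4$ is admissible. Indeed, $\Pol(d_\theta(\rho)/2,\phi)$ bisects an arc of angle at most $\pi$ and chord at most $\rho$, so it is within $\rho/\sqrt2$ of the end $\Pol(0,\phi)$. By the triangle inequality, the distance in \eqref{eq:adm} is at most
\[
\frac{\rho}{\sqrt2}+\frac{\rho}{4}<\rho .
\]

Step 4 therefore either reaches $\phi_{\min}$ or descends by at least $\rho/8$. Thus there are at most $4\pi/\rho+2$ orbits, and each carries at most $2\pi/\rho+2$ balls. Lemma~\ref{lem:gap}, applied first with $\psi=\phi_{\max}$, shows inductively that $D$ is covered down to each completed orbit. So the algorithm ends with $D$ covered. Each ball costs $O(t)$ and each bisection costs $O(\log(4/\rho))$, for a total of $O(t/\rho^2)$.
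\end{proof}

The proof used only a lower bound for the radius and the cost of computing it. We can therefore apply it to $R$.

\begin{thm}\label{thm:lip}
Let $P$ be arbitrary, let $d_{\max}<d\le1$, and put $\epsilon=d-d_{\max}$. The algorithm with radius $R$ covers $D$ by balls on which the directed discrepancy is less than $d$. It takes time $O(t/\epsilon^2)$ and does no sorting. If the hypotheses of Theorem~\ref{thm:main} hold and $\epsilon\ge1/t$, as is automatic for $h\ge2$, then this time is $O(t/r_{\min}^2)$.
\end{thm}

The restriction $d\le1$ loses nothing, since $\Dis_v\le1$ always.

\begin{proof}
The balls are valid by Lemma~\ref{lem:lip}, and $R\ge2\epsilon$ on $D$. The previous proof thus applies with $\rho=2\epsilon$, once we can evaluate \eqref{eq:formula} in time $O(t)$.

Following \cite{GSF}, divide $[-1,1]$ into $t$ equal intervals. Among the projections in one interval, the expression inside the absolute value in \eqref{eq:formula} is nonincreasing in $i$, so only the smallest and the largest matter. One pass over $P$ finds these two and the number of projections in each interval. Partial sums of these numbers then give the ranks.

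For the last claim, note that $\epsilon\ge\max\{1,h-1\}/t\ge h/(2t)$. Put $m=\lfloor(t-1)/h\rfloor\ge1$. Then $mr_{\min}\le s_{1+mh}(v)-s_1(v)\le2$ for $v\in D$, and $t\le(m+1)h\le2mh$. Hence $r_{\min}\le4h/t\le8\epsilon$.
\end{proof}

For $\epsilon$ of order $1$, $t^{-1/2}$ and $t^{-3/4}$ this gives the run times $O(t)$, $O(t^2)$ and $O(t^{5/2})$. In \cite{BKL} these rest on the additional assumption $r_{\min}=\Omega(\epsilon)$. The remarks below are not used in the two proofs.

\begin{rem}[What the original radius certifies]
Lemma 1 of \cite{BKL} asserts that $\Dis_u\le d$ whenever $\Dis_v+1/t\le d$ and $|u-v|<r(v)$. This is off by one point. Take
\[
P=\{(1,0,0),\ (\sqrt5/3,0,\pm2/3)\},\quad v=(0,0,1),\quad u=(4/5,0,3/5),\quad d=1/2 .
\]
Then $\Dis_v=1/6$, $k=2$ and $r(v)=4/3>|u-v|$. However, $s_1(u)>0$, so $\Dis_u>1/2$.

The correct conclusion is $\Dis_u\le\Dis_v+k/t\le d+1/t$. To see this, note that $|u-v|<r(v)$ implies $s_{i-k}(v)\le s_i(u)\le s_{i+k}(v)$, where $s_j=-1$ for $j<1$ and $s_j=1$ for $j>t$, and substitute in \eqref{eq:formula}. The cover and the run time in Theorem~\ref{thm:main} are unaffected. To certify the bound $d$ itself one should use $R$.
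\end{rem}

\begin{rem}[Slack below $1/t$]
The last claim of Theorem~\ref{thm:lip} omits the case $h=1$, $\epsilon<1/t$. Here too the bound $d$ can be certified within the stated time. No two projections coincide on the connected set $D$, so their order is constant and one sort finds it. By \eqref{eq:formula}, the persistence of this order and the bound $\Dis_v<d$ amount to $3t-1$ linear inequalities in $v$. Each is checked on $D$ in constant time, by maximizing a sinusoid in $\theta$ and then one in $\phi$. The total is $O(t\log t)$, which is $O(t/r_{\min}^2)$ because $r_{\min}\le2/(t-1)$.
\end{rem}

\begin{rem}[Finding the threshold]\label{rem:rho}
One may start with $\rho=2$, and halve $\rho$ and restart whenever a radius below $\rho$ is met. Each attempt examines $O(\rho^{-2})$ directions, and the last $\rho$ is at least half the infimum of the radii on $D$. The costs form a geometric series, so both theorems keep their bounds.

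The implementation in \cite{BKL} instead takes $\rho$ to be half the median of $20$ radii sampled on the current orbit, so that $\rho\ge r_{\min}/2$ for samples in $D$. It enlarges smaller balls to radius $\rho$ and passes them to a heuristic, Cover Cap, which makes a bounded number of evaluations per call. Our count gives the run time $O(t/r_{\min}^2)$ for this variant as well. The heuristic is allowed to fail, but it is never called when $\rho$ is a true lower bound.
\end{rem}

\section{An application}\label{sec:app}

\subsection{Polar Coordinates}
The test case in \cite{BKL} is the Polar Coordinates set $P_n$ of \cite{KS}. Let $\phi_j=\pi j/n-\pi/2$ for $0\le j\le n$. The set consists of the two poles and, for $0<j<n$, of $\lfloor\frac12+\sqrt3\,n\cos\phi_j\rfloor$ equally spaced points on the orbit $\phi_j$. We allow each orbit to be rotated arbitrarily, which includes the twisted version of \cite{BKL}.

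Theorem 2 of \cite{BKL} bounds the directed discrepancy at the North Pole by $O(t^{-1/2})$ through explicit trigonometric sums. The bound for the other directions depends there on the conjecture that the pole is the worst direction. A Riemann sum handles all directions at once, although it does not decide that conjecture. The same order was proved by other arguments for the Fibonacci points \cite{ABD} and for the closely related Diamond ensemble \cite{Etayo}.

\begin{thm}
With $t=|P_n|$, we have $\Dis(P_n)=O(t^{-1/2})$.
\end{thm}

\begin{proof}
All implied constants are absolute. Let $C$ be a cap, let $\chi(\theta,\phi)$ be its indicator function, and let $a_j$ be the mean of $\chi(\cdot,\phi_j)$. The cap meets orbit $j$ in an arc, so it contains $\sqrt3\,n\,a_j\cos\phi_j+O(1)$ points of that orbit. This also holds at the poles.

Along a meridian $\chi$ changes value at most twice, so $\phi\mapsto\chi(\theta,\phi)\cos\phi$ has total variation at most $4$. A Riemann sum differs from the integral by at most the mesh times the variation. Therefore
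\[
\sum_{j=0}^n\chi(\theta,\phi_j)\cos\phi_j
=\frac n\pi\int_{-\pi/2}^{\pi/2}\chi(\theta,\phi)\cos\phi\,d\phi+O(1).
\]
Averaging over $\theta$ gives $\sum_ja_j\cos\phi_j=\frac{2n}\pi\sigma(C)+O(1)$, and hence
\[
|C\cap P_n|=\frac{2\sqrt3}{\pi}\,n^2\sigma(C)+O(n).
\]
The case $C=\Sp$ reads $t=\frac{2\sqrt3}{\pi}n^2+O(n)$. Thus $|C\cap P_n|-t\sigma(C)=O(n)=O(\sqrt t)$.
\end{proof}

\section{Conclusion}\label{sec:end}
The run time of the Directional Discrepancy algorithm follows from a lower bound on its radii and the triangle inequality. Since the directed discrepancy is Lipschitz, twice the slack is always a valid radius. With that choice the algorithm certifies any bound with slack $\epsilon$ in time $O(t/\epsilon^2)$, however the points are placed.

\end{document}
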